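\documentclass[journal]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsfonts}
\newcommand{\R}{\mathbb{R}}
\newcommand{\T}{{\rm T}}
\newcommand{\col}{\operatorname{col}}

\begin{document}

\title{Compensator Order and Pole Multiplicity in Robustly Convergent Adaptive Pole Placement Control of Multivariable Plants by Output Feedback}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Adaptive pole placement control (APPC) is studied for unknown minimal plants of known order $n\ge2$ with $m$ inputs and $p$ outputs. The matrices of the compensator are required to converge to a limit that changes little under small disturbances. Two restrictions are proved for every deterministic adaptive law with this property, switching laws included. First, the compensator order is at least $(n-1)\min\{m,p\}/6$, even if only stability is required, whereas order $n-1$ suffices for a known plant. Second, if $m,p\ge2$ and $n\ge4$, no order allows one fixed set of simple poles to be assigned to all plants. More than $n/2$ poles, and at least $n$ when $n$ is a power of two, must lie at one real point or one conjugate pair. A direct scheme of order $(3n-1)\min\{m,p\}$ with one $n$-fold pole shows that both bounds are sharp up to absolute constants. It needs no structural indices, probes the plant on an initial interval only, and converges exponentially with elementwise monotone parameter errors.
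\end{abstract}

\section{Introduction}

\IEEEPARstart{A}{daptive} pole placement control (APPC) applies to plants that are neither minimum phase nor subject to matching conditions \cite{IS}. Glushchenko and Lastochkin \cite{GL} obtained a direct APPC scheme whose parameter errors decay exponentially and monotonically under finite excitation. They combine dynamic regressor extension and mixing \cite{DREM} with a rational formula for the ideal gains, which yields a regression $Y=\Delta\theta$ with a scalar regressor. One stated motive for such convergence is that it keeps the parameter and tracking errors bounded under disturbances.

The plant in \cite{GL} has one input and a measured state, so its ideal gains are unique. That paper proposes to carry the method over to other control laws whose ideal parameters are known functions of the plant. The main case left is a multivariable plant of which only the output is measured.

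For a known plant, a compensator of order $n-1$ is enough \cite{BP}. Adaptive designs ask for more. The scheme of Elliott, Wolovich and Das \cite{EWD} needs the controllability indices and uses a nonminimal compensator. Morse and Pait \cite{MP} rely on switching. The recent robust parameter convergence result of Wang, Baldi and van Waarde \cite{WBW} allows several inputs, but it uses a measured state and the matching equations. This raises the question of which of these costs belong to the problem itself.

Related topological obstacles are known. Multivariable transfer matrices have no continuous minimal realization \cite{Haz}, because their state spaces form a nontrivial vector bundle \cite{Del}. Pole shifting by parameter-dependent state feedback has been studied both for its obstructions \cite{BSSV} and for sufficient conditions \cite{SW}. These results do not bound the order of an output feedback compensator, which need not contain a model of the plant.

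The contribution of this study concerns minimal plants of known order and adaptive laws that converge robustly in the sense of Definition 3. 1) The least compensator order is $\Theta(n\min\{m,p\})$, for stabilization as well as for pole placement. For stabilization it is found exactly in infinitely many cases. 2) If $m,p\ge2$ and $n\ge4$, every assignable spectrum contains a pole of multiplicity proportional to $n$, whatever the order. 3) A direct scheme is given that attains both bounds up to constants and has the convergence properties of \cite{GL}.

The two lower bounds are the main results. The first adapts the binary tree version of the Borsuk--Ulam theorem due to Gromov \cite{Gro,Mem}. The second uses characteristic classes of the state bundle. The scheme combines the parameterization idea of \cite{GL} with classical elements, which are credited where they appear.

Section II states the problem, Section III gives the results, and Section IV works out an example. All proofs are in the Appendix.

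\subsection{Notation}

Throughout, $n\ge2$ and $\mu=\min\{m,p\}$, and $\nu$ is the largest power of two not exceeding $n$. The Moore--Penrose inverse is $M^+$, the $j$th unit vector is $e_j$, and $\col$ stacks its arguments. For $\beta=s^l+\beta_1s^{l-1}+\dots+\beta_l$, the companion matrix $\Gamma(\beta)$ has first column $-\col(\beta_1,\dots,\beta_l)$ and ones on the superdiagonal. The odd part of a positive integer is its largest odd divisor.

The set $\mathcal G$ consists of all strictly proper real $p\times m$ transfer matrices of McMillan degree $n$, with the topology of their first $2n$ Markov parameters. Wherever a given $n\times n$ minor of the block Hankel matrix is nonzero, a minimal realization is a rational function of these parameters \cite{HK}. Hence continuous functions on $\mathcal G$ are the same as continuous similarity-invariant functions of minimal triples $(A,B,C)$.

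\textbf{\emph{Definition 1.}} \emph{A design of order $k$ is a continuous map from $\mathcal G$ to the matrices $(A_c,B_c,C_c,D_c)$ of a compensator with state space $\R^k$. It is stabilizing if all resulting closed loops are asymptotically stable. It assigns $\alpha$ if they all have characteristic polynomial $\alpha$.}

\textbf{\emph{Definition 2.}} \emph{The primary degree $\operatorname{pd}\alpha$ of a real polynomial $\alpha$ is the largest degree of a divisor that is a power of one real irreducible polynomial.}

Thus $\operatorname{pd}\alpha$ is the largest number of roots at one real point or one conjugate pair. If all roots are simple, then $\operatorname{pd}\alpha\le2$.

\section{Problem Statement}

Consider the plant
\begin{equation}\label{plant}
\dot x=Ax+Bu+d_1,\quad y=Cx+d_2,\quad x(0)=x_0,
\end{equation}
where $x\in\R^n$, $u\in\R^m$, $y\in\R^p$, and $d=\col(d_1,d_2)$ is a bounded right-continuous disturbance. The triple $(A,B,C)$ is minimal and otherwise unknown, $x_0$ is unknown, and only $y$ is measured. The control law is
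\begin{equation}\label{comp}
\begin{bmatrix}\dot w\\ u_c\end{bmatrix}=\hat\theta(t)\begin{bmatrix}w\\ y\end{bmatrix},\qquad u=u_c+r+u_p,
\end{equation}
where $w\in\R^k$ is the compensator state, $r$ is a given bounded continuous reference, and $u_p$ is an optional probing signal. A constant parameter $\theta$ gives the closed-loop matrix $\mathcal A(\theta)$:
\begin{equation}\label{cl}
\theta=\begin{bmatrix}A_c&B_c\\ C_c&D_c\end{bmatrix},\quad
\mathcal A(\theta)=\begin{bmatrix}A+BD_cC&BC_c\\ B_cC&A_c\end{bmatrix}.
\end{equation}

An \emph{adaptive law} is any deterministic causal rule that produces $\hat\theta$ and $u_p$ from $y$, with fixed $w(0)$ and $\hat\theta(0)$. Its memory is unrestricted, and it may switch. It is only assumed that the loop has a unique solution on every interval $[0,t]$, with $u$ right-continuous.

\textbf{\emph{Definition 3.}} \emph{An adaptive law is robustly convergent if, for every minimal $(A,B,C)$ and every $x_0$, there are $R>0$ and $\theta$, with $\mathcal A(\theta)$ Hurwitz, such that the following holds. For each $\varepsilon>0$ there is $\delta>0$ for which $\sup_t\|d(t)\|\le\delta$ implies
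\begin{equation}\label{rob}
\sup_t\max\{\|x\|,\|u\|\}\le R,\quad \limsup_{t\to\infty}\|\hat\theta-\theta\|\le\varepsilon .
\end{equation}
The law assigns $\alpha$ if always $\det(sI-\mathcal A(\theta))=\alpha(s)$.}

This definition prescribes no formula for $\theta$, no convergence rate, and no uniformity with respect to the plant. It nevertheless forces continuity.

\textbf{\emph{Proposition 1.}} \emph{For a robustly convergent law, the limits $\theta$ obtained with $x_0=0$ form a stabilizing design of order $k$.}

As in \cite{GL}, the reference model is the ideal closed loop, which depends on the unknown plant:
\begin{equation}\label{ref}
\dot x_{ref}=\mathcal A(\theta)x_{ref}+\col(B,0)\,r .
\end{equation}
Let $e_{ref}=\col(x,w)-x_{ref}$ and $\tilde\theta=\hat\theta-\theta$, and let $\xi$ collect the entries of both.

\textbf{\emph{Goal.}} \emph{Find a robustly convergent law that assigns a prescribed spectrum and, for $d=0$, makes $\xi$ decay exponentially with every $|\tilde\theta_{ij}|$ nonincreasing. Determine what robust convergence requires of the order $k$ and of the spectrum.}

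\textbf{\emph{Remark 1.}} \emph{Only the states of the linear compensator are counted in $k$. Any scheme whose compensator matrices are continuous functions of an estimated parameter vector, direct or indirect, has the form \eqref{comp}.}

\section{Main Result}

The scheme is built first, in two steps. Step 1 gives ideal parameters by one rational formula valid on all of $\mathcal G$. Step 2 converts it into a regression with a scalar regressor. The lower bounds follow.

\textbf{Step 1.} Let $m\le p$. Otherwise the construction is applied to the transposed plant, and the resulting $\theta$ is transposed.

Let $a_1,\dots,a_n$ be the nonleading coefficients of $\det(sI-A)$, and put $\rho=2+\sum a_i^2$, which exceeds the spectral radius of $A$. For $\sigma\in\{\rho,-\rho\}$ define the Bass gain \cite{Arm}:
\begin{equation}\label{bass}
\begin{gathered}
(A-\sigma I)W+W(A-\sigma I)^\T=-2BB^\T,\\
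K=B^\T W^{-1},\qquad A_K=A+BK .
\end{gathered}
\end{equation}

The signal $Kx$ is reconstructed by functional observers \cite{Lue}. For each row $K_j$ of $K$, choose a monic Hurwitz polynomial $\beta$ of degree $n-1$ and set
\begin{equation}\label{fo}
\begin{gathered}
O=\col\big(C\beta(A),CA^{n-2},\dots,CA,C\big),\\
[L_0\ \cdots\ L_{n-1}]=K_j\beta(A)O^+,\\
T_1=K_j-L_0C,\quad T_{l+1}=T_lA+\beta_lT_1-L_lC,\\
\dot\eta=\Gamma(\beta)\eta+\col(L_ly+T_lBu_c)_{l=1}^{n-1},\\
z_j=\eta_1+L_0y .
\end{gathered}
\end{equation}
The $m$ observers together produce $z\in\R^m$. Let $\Gamma_1$ be the block diagonal matrix of their companion matrices. \emph{Design S} takes $\sigma=-\rho$ and $u_c=z$.

For pole placement, let each of $\Gamma_2,\Gamma_3$ be block diagonal with $m$ arbitrary Hurwitz companion blocks of size $n$. Let $H=I_m\otimes e_1^\T\in\R^{m\times nm}$ and $\lambda>0$. \emph{Design P} takes $\sigma=\rho$ and
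\begin{equation}\label{pp}
\begin{gathered}
M\Gamma_2-A_KM=BH,\qquad NA_K-\Gamma_3^\T N=H^\T K,\\
\dot\zeta=\Gamma_3^\T\zeta+H^\T z+NBH\chi,\\
\dot\chi=\Gamma_2\chi+M^+(A_K+\lambda I)(N^+\zeta-M\chi),\\
u_c=z+H\chi .
\end{gathered}
\end{equation}
The equation for $M$ is the modal model equation of \cite{GL}, with a rectangular solution. The choice $\sigma=\rho$ moves the spectrum of $A_K$ to the right half-plane, so no assumption of disjoint spectra is needed.

\textbf{\emph{Proposition 2.}} \emph{S is a stabilizing design of order $(n-1)\mu$. P is a design of order $(3n-1)\mu$ that assigns
\begin{equation}\label{alpha}
\alpha(s)=(s+\lambda)^n\prod_{i=1}^3\det(sI-\Gamma_i).
\end{equation}
In both, $\theta$ is a rational function of $(A,B,C)$ whose denominators do not vanish at any minimal triple.}

All poles in \eqref{alpha} other than $-\lambda$ may be chosen simple.

\textbf{Step 2.} Fix $t_e>0$. Let $u_p=e_j$ for $j\le(m+1)t/t_e<j+1$, $j=1,\dots,m$, and let $u_p=0$ at all other times. Keep $\hat\theta$ constant on $[0,t_e]$. With $\mathcal I$ denoting integration from $0$, form
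\begin{equation}\label{data}
\begin{gathered}
\varphi=\col\big(t^{j-1},\ \mathcal I^ju,\ \mathcal I^jy\big)_{j=1}^n,\\
\Omega=\int_0^{t_e}\varphi\,[\varphi^\T\ \ y^\T]\,dt .
\end{gathered}
\end{equation}
For $p>1$ the components of $\varphi$ are linearly dependent, so the determinant used in \cite{GL} would vanish. Their rank, however, is the same for all plants, and this is enough.

\textbf{\emph{Proposition 3.}} \emph{For each of the designs S and P there are a scalar polynomial $\Delta$ and a matrix polynomial $Y$ in the entries of $\Omega$ such that, for $d=0$, all minimal plants and all $x_0$,}
\begin{equation}\label{reg}
Y(\Omega)=\Delta(\Omega)\theta,\qquad \Delta(\Omega)>0 .
\end{equation}

For $t\ge t_e$, the normalized gradient law of \cite{GL} is applied with a constant $\gamma>0$:
\begin{equation}\label{law}
\dot{\hat\theta}=\begin{cases}-\gamma\Delta^{-1}(\Delta\hat\theta-Y),&\Delta\ne0,\\ 0,&\Delta=0.\end{cases}
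\end{equation}

\textbf{\emph{Theorem 1.}} \emph{With design S or P, the law \eqref{law} is robustly convergent. For every minimal plant and all initial conditions:
\begin{enumerate}
\item if $d=0$, every $|\tilde\theta_{ij}|$ is nonincreasing and $\xi\to0$ exponentially;
\item there are $c,\delta_0>0$, depending on the plant and the initial conditions, such that $\sup_t\|d\|\le\delta\le\delta_0$ implies $\limsup_{t\to\infty}\|\xi\|\le c\delta$.
\end{enumerate}}

This scheme has two costs that are absent for a known plant: the factor $\mu$ in the order and the $n$-fold pole. The next two theorems show that neither can be removed.

\textbf{\emph{Theorem 2.}} \emph{Every stabilizing design, and hence every robustly convergent adaptive law, has $k\ge n-1$ and
\begin{equation}\label{low}
k\ge\max_{0<i<\nu}\min\{ip,\ (\nu-i)m\}-(n-\nu),
\end{equation}
where $i$ is an integer. In particular, $k\ge(n-1)\mu/6$.}

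\textbf{\emph{Theorem 3.}} \emph{Let $\mu\ge2$, and let $n_\mu$ be the largest even integer not exceeding $n$ whose odd part is less than $\mu$. If a design or a robustly convergent adaptive law of any order assigns $\alpha$, then
\begin{equation}\label{mult}
\operatorname{pd}\alpha\ge n_\mu\ge\nu>n/2 .
\end{equation}
In particular, for $n\ge4$ no spectrum of simple poles can be assigned.}

Combining the three theorems gives the following.

\textbf{\emph{Corollary 1.}} \emph{Let $k_S$ be the least order of a robustly convergent law, and $k_P$ the least order of one that assigns some fixed polynomial. Then
\[
(n-1)\mu/6\le k_S\le(n-1)\mu,\qquad k_S\le k_P\le(3n-1)\mu .
\]
If $n$ is a power of two and $\max\{m,p\}\ge(n-1)\mu$, then $k_S=(n-1)\mu$. If $n$ is even and its odd part is less than $\mu$, the least primary degree of an assignable polynomial is exactly $n$.}

\textbf{\emph{Remark 2.}} \emph{The proof of Theorem 2 uses only a compact set of plants, so known parameter bounds that contain this set do not help. The theorem also applies at finite times. Suppose that an adaptive law is a locally Lipschitz differential equation with globally defined solutions. With $x_0=0$ and $d=0$, its output $\hat\theta(t)$ is a design for each $t$. If $k$ violates \eqref{low}, then at every time the current compensator fails to stabilize some plant of that compact set.}

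\textbf{\emph{Remark 3.}} \emph{The bounds concern the matrices that are adjusted, and not only the transfer matrix of the compensator. They do not apply to schemes whose parameter limit may jump under arbitrarily small disturbances, for example by selecting another local canonical form.}

\section{Example}

Let $n=2$ and $m=p$, and consider the plants
\begin{equation}\label{ex}
G(s)=\frac{cc^\T}{s^2-4s+8},\qquad c\in\R^m,\ \|c\|=1 .
\end{equation}
The first-order compensator
\[
A_c=-7,\quad B_c=c^\T,\quad C_c=216c,\quad D_c=-23cc^\T
\]
gives the closed-loop polynomial $(s+1)^3$. However, $c$ and $-c$ define the same plant, so $B_c$ and $C_c$ are not functions of the plant.

For any design, $c\mapsto B_cc\in\R^k$ is continuous and odd. If $k<m$, it vanishes somewhere by the Borsuk--Ulam theorem. For that plant, the closed-loop polynomial has the unstable factor $s^2-4s+8-c^\T D_cc$. Thus $m$ compensator states are needed, although each plant separately needs only one. Design S uses exactly $m$.

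The proof of Theorem 2 replaces $c$ by polynomial vectors, which enlarges the sphere by a factor proportional to $n$. The difficulty is that these numerators can cancel poles. To prevent this, the poles are moved until all residues have the same weight.

\section{Conclusion}

For multivariable output feedback with only the plant order known, robust parameter convergence requires a compensator of order $\Theta(n\min\{m,p\})$. When $m,p\ge2$ and $n\ge4$, a fixed spectrum must also contain a pole of multiplicity proportional to $n$. At these costs, direct APPC is possible with exponential and elementwise monotone convergence.

The exact least order for general $(n,m,p)$ remains open. The scheme is guaranteed to tolerate only small disturbances, and no attempt was made to reduce the degrees of $Y$ and $\Delta$.

\section*{Appendix}
\renewcommand{\theequation}{A\arabic{equation}}
\setcounter{equation}{0}

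\emph{Proof of Proposition 1.} For $d=0$, \eqref{rob} gives $\hat\theta\to\theta$. With $x_0=0$, similar triples produce the same signals $u$ and $y$, so $\theta$ is similarity-invariant.

Fix $(A,B,C)$ and $\varepsilon$, with the corresponding $R$ and $\delta$. Let $(A',B',C')$ be minimal with
\[
\|A'-A\|+\|B'-B\|+\|C'-C\|\le\delta/(R+1),
\]
and let $(x,u)$ be its undisturbed trajectory. Let $\bar x,\bar u$ be the projections of $x,u$ onto the balls of radius $R+1$. The disturbance
\[
d_1=(A'-A)\bar x+(B'-B)\bar u,\qquad d_2=(C'-C)\bar x
\]
satisfies $\|d\|\le\delta$.

Suppose that $t_*=\inf\{t:\max\{\|x\|,\|u\|\}>R+1\}$ is finite. On $[0,t_*]$ the same trajectory solves the loop of $(A,B,C)$ with this disturbance. By uniqueness and \eqref{rob}, $\|x(t_*)\|,\|u(t_*)\|\le R$, which contradicts right-continuity. Hence the two loops coincide for all $t$, and $\|\theta(A',B',C')-\theta(A,B,C)\|\le\varepsilon$. \hfill$\square$

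\smallskip
\emph{Proof of Proposition 2.} The spectrum of $A-\sigma I$ lies in the open left or the open right half-plane. By controllability, $W$ is unique and definite. From \eqref{bass},
\[
(A_K-\sigma I)W=-W(A_K-\sigma I)^\T .
\]
So the spectrum of $A_K$ lies on the line $\operatorname{Re}s=\sigma$. Moreover,
\[
K(A_K-\sigma I)^lW=(-1)^l\big((A_K-\sigma I)^lB\big)^\T ,
\]
so $(A_K,K)$ is observable.

By observability of the plant, $O^+O=I$. The recursion in \eqref{fo} therefore gives
\[
T_n=T_1\beta(A)-\sum_{l=1}^{n-1}L_lCA^{n-1-l}=0 .
\]
In the unforced loop, where $u=u_c$, it follows that $\eta-\col(T_1,\dots,T_{n-1})x$ obeys the autonomous equation with matrix $\Gamma(\beta)$. Its first component is $z_j-K_jx$. Stacking these errors gives $\dot\epsilon_1=\Gamma_1\epsilon_1$. For design S, the closed loop is thus block triangular with Hurwitz diagonal blocks $\Gamma_1$ and $A_K$.

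For design P, the Sylvester equations have unique solutions, since $\sigma>0$. Their ranks are found as in \cite{dSB}. A block $M_j$ of $M$ satisfies $M_j\Gamma-A_KM_j=b_je_1^\T$, where $\Gamma=\Gamma(\beta)$ has size $n$ and $b_j=Be_j$. Hence
\[
M_j\Gamma^l-A_K^lM_j=\sum_{i<l}A_K^ib_je_1^\T\Gamma^{l-1-i}.
\]
Combining these identities with the coefficients of $\beta$ yields
\[
-\beta(A_K)M_j=\sum_{i<n}A_K^ib_j\,e_1^\T q_i(\Gamma),
\]
where $q_i$ is monic of degree $n-1-i$. The rows $e_1^\T q_i(\Gamma)$ are independent. The matrix $\beta(A_K)$ is invertible and preserves the reachable subspace of $(A_K,b_j)$. So the image of $M_j$ is this subspace, and $MM^+=I$. Dually, $N^+N=I$.

Put $\epsilon_2=\zeta-Nx$ and $\epsilon_3=x-M\chi$. Up to linear terms in $\epsilon_1$, we have $\dot x=A_Kx+BH\chi$ and
\begin{align*}
\dot\epsilon_2&=\Gamma_3^\T\epsilon_2,\\
\dot\epsilon_3&=-\lambda\epsilon_3-(A_K+\lambda I)N^+\epsilon_2,\\
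\dot\chi&=\Gamma_2\chi+M^+(A_K+\lambda I)(\epsilon_3+N^+\epsilon_2).
\end{align*}
This triangular form proves \eqref{alpha}.

Under a change of coordinates $x\mapsto Sx$, the matrices $K,T_l,O,N,M^+$ are multiplied by $S^{-1}$ on the right, and $M,O^+,N^+$ by $S$ on the left. All compensator coefficients are therefore invariant. They are obtained by arithmetic operations and inversions of matrices that are nonsingular for every minimal triple. \hfill$\square$

\smallskip
\emph{Proof of Proposition 3.} The signals $x$, $u_c$ and $r$ are continuous, so the jumps of $u$ in $(0,t_e)$ are those of $u_p$. They span $\R^m$.

First, the components of $t^{j-1}$, $\mathcal I^ju$ $(1\le j\le n)$ and $\mathcal I^nx$ are linearly independent. Indeed, suppose that $a^\T\mathcal I^nx+\sum_jb_j^\T\mathcal I^ju$ is a polynomial of degree less than $n$. One differentiation shows that $b_1^\T u$ has no jumps, so $b_1=0$. Repeating gives $b_j=0$ for all $j$ and $a^\T x\equiv0$. Further differentiations give $a^\T A^lB=0$ for all $l$, so $a=0$.

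For $0\le i\le n$, modulo polynomials of degree less than $n$,
\begin{equation}\label{int}
\mathcal I^{n-i}y=CA^i\mathcal I^nx+\sum_{l<i}CA^{i-1-l}B\,\mathcal I^{n-l}u .
\end{equation}
By observability, the components of $\varphi$ span exactly the space of the independent functions above, and this space contains the components of $y$. Hence $\int\varphi\varphi^\T dt$ has rank $n(m+2)$, and there are matrices $P_j,Q_j$ such that, modulo the same polynomials,
\begin{equation}\label{arx}
y+\sum_{j=1}^nP_j\mathcal I^jy=\sum_{j=1}^nQ_j\mathcal I^ju .
\end{equation}

Substitute \eqref{int} into any such relation and compare coefficients. The transfer matrix $G$ satisfies the parallel identity
\[
s^iG(s)=CA^i(sI-A)^{-1}B+\sum_{l<i}CA^{i-1-l}Bs^l ,
\]
so the comparison gives $(s^nI+\sum P_js^{n-j})G=\sum Q_js^{n-j}$. The Markov parameters of $G$ are thus polynomials in any solution $(P_j,Q_j)$.

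Let $\iota$ range over the finitely many pairs consisting of a principal minor of $\int\varphi\varphi^\T dt$ of size $n(m+2)$ and a Hankel minor of size $n$. Where the first is nonzero, Cramer's rule gives a solution of \eqref{arx} rational in $\Omega$. Where the second is also nonzero, a minimal realization is rational in $\Omega$. There, by Proposition 2, $Y_\iota=\Delta_\iota\theta$ for some polynomials $Y_\iota,\Delta_\iota$ with $\Delta_\iota(\Omega)\ne0$.

Multiply $Y_\iota$ and $\Delta_\iota$ by the first minor and by the numerator of the second. Then $Y_\iota=\Delta_\iota\theta$ holds for all undisturbed data, and at least one $\Delta_\iota$ is nonzero. Take $\Delta=\sum\Delta_\iota^2$ and $Y=\sum\Delta_\iota Y_\iota$. \hfill$\square$

\smallskip
\emph{Proof of Theorem 1.} On $[0,t_e]$ the loop is linear and time-invariant, so a small disturbance of size $\delta$ changes $\Omega$ by $O(\delta)$. By Proposition 3, $\Delta>0$ and $Y/\Delta=\theta+O(\delta)$. Thus
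\[
\tilde\theta(t)=e^{-\gamma(t-t_e)}\tilde\theta(0)+O(\delta),\qquad t\ge t_e,
\]
with no remainder when $d=0$. This proves monotonicity.

Since $\mathcal A$ is affine, $E(t)=\mathcal A(\hat\theta)-\mathcal A(\theta)$ is $O(e^{-\gamma t}+\delta)$. By Gronwall's inequality, the transition matrix of $\mathcal A(\theta)+E(t)$ decays exponentially, uniformly for small $\delta$. Hence $x,w,u$ have a common bound. Finally, for $t\ge t_e$,
\[
\dot e_{ref}=\mathcal A(\theta)e_{ref}+E(t)\col(x,w)+O(\delta),
\]
which gives both claims and \eqref{rob}. \hfill$\square$

\smallskip
\emph{Proof of Theorem 2.} By Proposition 1, it suffices to consider a stabilizing design. Let $G_c$ be the transfer matrix of the compensator. Suppose that a plant has the form $v(s)b(s)^\T/a(s)$, with polynomial vectors $v,b$ and monic $a$ of degree equal to the McMillan degree. Since $\det(I-GG_c)=1-b^\T G_cv/a$,
\begin{equation}\label{det}
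\det(sI-\mathcal A)=\det(sI-A_c)\,\big(a-b^\T G_cv\big).
\end{equation}
For $G=e_1e_1^\T/s^n$ and $k\le n-2$, the coefficient of $s^{n-1}$ in \eqref{det} is zero. Hence $k\ge n-1$.

Now fix $0<i<\nu$, and put $h=\min\{ip,(\nu-i)m\}$, $q=\nu/2$ and $k'=k+n-\nu$. Suppose, contrary to \eqref{low}, that $k'\le h-1$.

\emph{1) The poles.} Take the complete binary tree with $q$ leaves. Attach a unit complex number $z_\tau$ to each of its $q-1$ internal nodes $\tau$, so that $z$ ranges over a torus $\mathbb T$. For a leaf $l$, put
\[
\pi_l(z)=2+2\sqrt{-1}+\sum_\tau\pm4^{-1-\operatorname{depth}\tau}z_\tau .
\]
The sum is over the ancestors of $l$, the root has depth zero, and the sign is plus when $l$ lies in the left subtree of $\tau$. The points $\pi_l$ are distinct and lie in the open first quadrant. Let $a_z(s)=\prod_l(s-\pi_l)(s-\bar\pi_l)$.

The automorphism group $\mathfrak G$ of the tree has order $2^{q-1}$. It acts on $\mathbb T$ by $(gz)_{g\tau}=\pm z_\tau$, with the minus sign when $g$ sends the left child of $\tau$ to the right child of $g\tau$. Then $\pi_{gl}(gz)=\pi_l(z)$. So the action is free and preserves $a_z$. Let $\mathfrak G$ act on $\R^{q-1}$ by the same signed permutations.

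\emph{2) The plants.} Choose injective linear maps that send $c\in\R^h$ to polynomial vectors $v_c\in\R^p[s]$ of degree less than $i$ and $b_c\in\R^m[s]$ of degree less than $\nu-i$. On $\mathbb T\times S^{h-1}$ define the weights
\[
\omega_l(z,c)=\|v_c(\pi_l)\|\,\|b_c(\pi_l)\| ,
\]
and let $Z$ be the compact set on which all $q$ weights are equal.

On $Z$ the weights are positive. Otherwise, the nonzero real polynomial matrix $v_cb_c^\T$, of degree at most $\nu-2$, would vanish at all $\nu$ roots of $a_z$. So $v_cb_c^\T/a_z$ has $\nu$ simple poles with residues of rank one, and its McMillan degree is $\nu$.

Fix a stable strictly proper $G_0$ of McMillan degree $n-\nu$. Then
\[
G_{z,c}=v_cb_c^\T/a_z+G_0,\qquad (z,c)\in Z,
\]
is a continuous family in $\mathcal G$, invariant under $\mathfrak G$ and under $c\mapsto-c$.

Apply the design to $G_{z,c}$, and regard a fixed minimal realization of $G_0$ as part of the compensator. This gives a compensator of order $k'$ that stabilizes $v_cb_c^\T/a_z$. Its matrices, again denoted by $A_c,B_c,C_c,D_c$, are continuous and invariant on $Z$.

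\emph{3) A forced zero.} Write $v_c=\sum_jv_{c,j}s^j$ and define on $Z$
\begin{equation}\label{f}
f(z,c)=\sum_jA_c^jB_cv_{c,j}\in\R^{k'}\subset\R^{h-1}.
\end{equation}
This map is $\mathfrak G$-invariant and odd in $c$. By Tietze's theorem and averaging, it extends to $\mathbb T\times S^{h-1}$ with the same symmetries.

Let $F_\tau(z,c)$ be the total weight of the left subtree of $\tau$ minus that of the right subtree. Then $Z=\{F=0\}$, and
\[
(F,f):\mathbb T\times S^{h-1}\to\R^{q-1}\times\R^{h-1}
\]
is equivariant for $\mathfrak G\times\{\pm1\}$, which acts freely on the domain. It is therefore a section of a vector bundle of rank $q+h-2$ over the quotient, a closed manifold of the same dimension.

The map $(z,c)\mapsto\big((\operatorname{Re}z_\tau)_\tau,c_1,\dots,c_{h-1}\big)$ is another section. Its $2^q$ zeros are transversal and form a single orbit. So the top Stiefel--Whitney class of the bundle is nonzero, and every section has a zero \cite{MS}. This is the counting argument of \cite{Gro,Mem}, with an additional sphere factor. Hence $f(z,c)=0$ at some point of $Z$.

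\emph{4) Instability.} The strictly proper part of $s^j(sI-A_c)^{-1}$ is $(sI-A_c)^{-1}A_c^j$. So the strictly proper part of $G_cv_c$ is $C_c(sI-A_c)^{-1}f$, which vanishes at the point just found. As $G_c$ is proper, $G_cv_c$ is then a polynomial vector of degree less than $i$, and $b_c^\T G_cv_c$ has degree at most $\nu-2$.

Consequently, the roots of the polynomial $a_z-b_c^\T G_cv_c$ have the same sum as those of $a_z$. This sum is positive, so the loop is unstable by \eqref{det}. The contradiction proves \eqref{low}.

Finally, take $i=\nu/2$ and use $\nu\ge(n+1)/2$. The two bounds give
\[
k\ge(n-1)\max\{1,(\mu-2)/4\}\ge(n-1)\mu/6 .
\]
This completes the proof. \hfill$\square$

\smallskip
\emph{Proof of Theorem 3.} By Proposition 1, it suffices to consider a design. The inequality $n_\mu\ge\nu$ holds because $\nu$ is even with odd part one. Put $D=n_\mu/2$, and suppose that the design assigns $\alpha$ with $\operatorname{pd}\alpha<2D$.

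\emph{1) The plants.} Let $\pi=(\pi_1,\dots,\pi_D)$ range over the path-connected space of ordered tuples of distinct points in the open upper half-plane. Let $\ell_1,\dots,\ell_D$ be complex lines in $\mathbb C^\mu$, with orthogonal projectors $\Pi_l$. On the first $\mu$ inputs and outputs, consider the real system
\begin{equation}\label{fam}
\dot x_l=\pi_lx_l+\Pi_lu,\quad x_l\in\ell_l,\quad y=2\operatorname{Re}\sum_lx_l .
\end{equation}
It has $2D$ simple poles with residues of rank one, so it is minimal. Adding a fixed stable system of McMillan degree $n-2D$ in parallel gives a continuous family in $\mathcal G$.

The closed-loop state spaces form the real vector bundle
\[
\ell_1\oplus\dots\oplus\ell_D\oplus\R^{n-2D+k}.
\]
Since $\alpha$ is constant, the primary decomposition of $\mathcal A$ splits this bundle into subbundles $\mathcal V_j$, each of rank less than $2D$.

\emph{2) Symmetry.} Fix $\pi$. The lines range over $(\mathbb{CP}^{\mu-1})^D$, whose cohomology ring modulo two is
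\[
\mathbb F_2[t_1,\dots,t_D]/(t_1^\mu,\dots,t_D^\mu),
\]
with each $t_l$ of cohomological degree two. The total Stiefel--Whitney class of $\ell_l$ is $1+t_l$ \cite{MS}.

Permuting the pairs $(\pi_l,\ell_l)$ changes neither the transfer matrix nor the compensator, and so it preserves $\mathcal V_j$. The permuted tuple $\pi$ is joined to the original one by a path. Hence all Stiefel--Whitney classes of $\mathcal V_j$ are symmetric in $t_1,\dots,t_D$.

Represent these classes by the symmetric polynomials with all exponents less than $\mu$. By the rank bound, their polynomial degrees are less than $D$. They are thus polynomials in the elementary symmetric functions $\sigma_1,\dots,\sigma_{D-1}$. The product of the total classes of the $\mathcal V_j$ is $\prod(1+t_l)$. Taking its part of polynomial degree $D$, we obtain in $\mathbb F_2[t_1,\dots,t_D]$
\begin{equation}\label{sym}
\sigma_D=P(\sigma_1,\dots,\sigma_{D-1})+Q .
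\end{equation}
Here $P$ has no constant term, $Q$ is symmetric and homogeneous of degree $D$, and each monomial of $Q$ has an exponent of at least $\mu$.

\emph{3) Evaluation.} Write $D=2^aj_0$ with $j_0$ odd, so that $j_0<\mu$. Substitute for $t_1,\dots,t_D$ the roots of $s^D-1$ in an algebraic closure of $\mathbb F_2$. Then $\sigma_1=\dots=\sigma_{D-1}=0$ and $\sigma_D=1$.

These roots form $j_0$ blocks of $2^a$ equal values. The group $(\mathbb Z/2^a)^{j_0}$ permutes the variables cyclically within the blocks, and monomials in one orbit take equal values. A fixed monomial of degree $D$ has exponents that are constant on blocks, hence at most $j_0<\mu$, so it does not occur in $Q$. Every other orbit has even size. Therefore $Q$ evaluates to zero, and \eqref{sym} becomes $1=0$, a contradiction. \hfill$\square$

\end{document}
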